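# How Many Derivatives Does Implicit Trajectory Planning Need? A Bounded-Tilt Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which derivatives of a time-varying strongly convex objective a controller must read to steer a globally feedback linearizable system to the minimizer. Our controllers are finite dimensional, locally Lipschitz, and defined for all measurement values. They know the plant and its state, read the gradient and its derivatives at the current output, and have unconstrained inputs. When the largest relative degree is $k\ge2$, the existing design uses derivatives of the objective of order $k+1$. We prove that order two suffices for every $k$. An explicit smooth static law with a growing gain, using only the gradient, the Hessian and the time derivative of the gradient, converges globally at an exponential rate. If the objective has locally bounded derivatives, uniformly in time, the state and input converge too. Neither second derivative can be dropped. If the gain must be bounded in time, and the state bounded for periodic objectives, the required order jumps to exactly $k+1$.

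## I. Introduction

A motion task can often be described by an objective $f_0(y,t)$ whose minimizer is the desired output at time $t$. For a single integrator, prediction-correction methods follow this minimizer using the gradient, the Hessian and the time derivative of the gradient [3], [4]. Zheng, Simpson-Porco and Mallada extended these methods to feedback linearizable systems [1] and then to flat systems [2]. For a plant of relative degree $k$, their law imposes a stable linear equation of order $k$ on the gradient.

Each integrator in the plant therefore costs one more derivative of the objective. A vehicle actuated through its fourth position derivative must evaluate tensors of fifth derivatives of $f_0$. We ask whether the problem itself imposes this cost.

The answer depends on whether the gain may grow. For globally linearizable plants with $k\ge2$, and for the everywhere-defined controllers of Section III, we prove the following.

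- Second derivatives suffice, whatever $k$ is. With a growing gain, the output converges exponentially for every smooth, uniformly strongly convex objective. With a fixed gain, the same law attains any prescribed accuracy, however fast the minimizer moves.
- A controller that lacks either the spatial or the time derivatives of the gradient cannot even keep the error bounded for all such objectives.
- With bounded gain and bounded state, exact tracking of all periodic objectives needs $k$ derivatives of the gradient both in space and in time. The order used in [1] is thus optimal in its class. The integrators added in [1] to equalize the relative degrees are not needed.

Earlier work on time-varying optimization replaces missing derivatives by other information. Neglecting or estimating them leaves an error that depends on bounds on the time variation [5], [6]. Exact tracking from gradients is possible given a model of that variation [7]. Our output guarantee needs neither bounds nor a model of the objective.

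The closest control designs are prescribed performance control [8] and funnel control [9], [10]. They handle unknown plants, which we do not, and they can operate without derivatives of the reference. However, their feedback is defined only inside an error funnel and is singular on its boundary. Moreover, the funnels in [8], [10] do not shrink to zero, and [9] permits a vanishing funnel only when $k-1$ derivatives of the reference are measured. We obtain our law by inverting the recursion of [8], which moves its singularities to infinity.

Several other ingredients have precedents. Bounded functions of higher derivatives are used in [11] to lower the relative degree of barrier functions, and nested saturations go back to [12]. Our convergence proof uses an approximate slow solution, as in singular perturbation theory [13]. The two impossibility proofs follow the ideas of resisting oracles [14] and of the internal model principle [15], [7].

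Section II collects background. Section III formulates the problem and introduces the design on two examples. Section IV states the results, and Section V applies them to the tasks considered in [1]. The longer proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm, and
$$g=\nabla_yf_0,\qquad H=\nabla_{yy}f_0,\qquad g_t=\nabla_{yt}f_0 .$$
These are evaluated at $(y(t),t)$ unless stated otherwise. Dots denote total time derivatives, and $C$ is a constant that may change between occurrences. A smooth map $F(x,t)$ is *regular* if it and each of its partial derivatives are bounded on $K\times[0,\infty)$ for every compact set $K$.

## II. Preliminaries

### A. Feedback Linearization

The plant, after a dynamic extension if one is needed, is
$$\dot x=f(x)+\mathbf G(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m. \tag{1}$$

**Assumption 1** (Global Linearizability). A diffeomorphism of $\mathbb R^n$ and a smooth feedback $u=\alpha(x)+\beta(x)v$, with $\beta$ invertible everywhere, transform (1) into $y_i^{(r_i)}=v_i$, $i=1,\dots,m$, where $r_i\geq 1$ and $\sum_ir_i=n$. Moreover, $k:=\max_ir_i\ge2$.

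We order the outputs so that $r_1=k$. Let $P_j$ be the diagonal projection onto the channels with $r_i>j$, so that $P_0=I$ and $P_k=0$. Set $z_j=P_jy^{(j)}$. The state is $z=(z_0,\dots,z_{k-1})$, regarded as a point of $\mathbb R^n$, and the plant becomes
$$\dot z_j=z_{j+1}+(P_j-P_{j+1})v,\qquad 0\le j\le k-1, \tag{2}$$
with $z_0=y$ and $z_k=0$.

### B. A Radial Saturation

Define $S:\mathbb R^m\to\mathbb R^m$ by $S(s)=s/\sqrt{1+|s|^2}$. Then $|S|<1$, and the Jacobian $S'$ satisfies
$$S'(s)^{-1}=\sqrt{1+|s|^2}\,(I+ss^T). \tag{3}$$

**Lemma 1** (Saturation Inequalities). *If $|s|,|\bar s|\le R$, then*
$$\langle S(s)-S(\bar s),s-\bar s\rangle\ge|S(s)-S(\bar s)|^2,\qquad |s-\bar s|\le(1+R^2)^{3/2}|S(s)-S(\bar s)| .$$

*Proof:* We have $S(s)-S(\bar s)=M(s-\bar s)$, where $M$ is the average of $S'$ over the segment. By (3), $M$ is symmetric and $(1+R^2)^{-3/2}I\preceq M\preceq I$. ∎

## III. Problem Statement

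The target trajectory is
$$y^*(t)=\arg\min_{y\in\mathbb R^m}f_0(y,t). \tag{4}$$
We use the class of objectives of [1], which places no upper bound on any derivative.

**Assumption 2** (Objective Function). The function $f_0$ is $C^\infty$, and there is $m_f>0$ such that $H(y,t)\succeq m_fI$ for all $y$ and all $t\ge0$.

Strong convexity gives
$$|y-y^*(t)|\le\frac{|g(y,t)|}{m_f},\qquad 0\le f_0(y,t)-f_0(y^*(t),t)\le\frac{|g(y,t)|^2}{2m_f}. \tag{5}$$
We call the objective *regular* if $g$ is regular. Objectives that are periodic in time are regular.

Let $J^{p,q}g$ be the array of all derivatives $\partial_y^a\partial_t^bg$ with $0\le a\le p$ and $0\le b\le q$. Let $\mathcal J$ be the set of all possible values of this array, with the Hessian entry, if present, positive definite.

**Definition 1** (Controller Type). A *controller of type $(p,q)$* is a system
$$\dot\xi=\phi(t,z,\xi,J),\qquad v=\kappa(t,z,\xi,J),\qquad J=J^{p,q}g(y(t),t), \tag{6}$$
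with a given $\xi(0)\in\mathbb R^{n_c}$. The maps $\phi,\kappa$ are continuous on all of $[0,\infty)\times\mathbb R^n\times\mathbb R^{n_c}\times\mathcal J$, and Lipschitz in $(z,\xi,J)$ on its compact subsets.

The controller is *static* if $n_c=0$. It has *bounded gain* if, on each compact set of values $(z,\xi,J)$, the maps $\phi,\kappa$ are bounded and Lipschitz uniformly in $t$.

Every time-invariant controller has bounded gain. The law of [1] is time invariant and of type $(k,k)$.

**Problem 1** (Exact Tracking). Find one controller such that, for every objective satisfying Assumption 2 and every $z(0)$:

1. the solution exists on $[0,\infty)$ and $y(t)-y^*(t)\to0$;
2. if the objective is regular, then $z$, $\xi$ and $v$ are bounded.

### A. Example #1: Double Integrator

Take $\ddot y=u$ with scalar $y$, and $f_0=\frac12(y-y_d(t))^2$. Imposing second-order dynamics on $g=y-y_d$ requires $\ddot y_d$. Consider instead
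$$\sigma=g+\varepsilon S(\dot y),$$
with a constant $\varepsilon>0$. This is the gradient of $f_0$ tilted by a linear function whose slope is smaller than $\varepsilon$. It has relative degree one, and $\dot\sigma=-\lambda\sigma$ is enforced by
$$u=-\varepsilon^{-1}(1+\dot y^2)^{3/2}(\dot y-\dot y_d+\lambda\sigma).$$
This input pushes $\dot y$ toward $\dot y_d-\lambda\sigma$, so there is no finite escape. Because the tilt is bounded, $|y-y_d|\le|\sigma(0)|e^{-\lambda t}+\varepsilon$ for every $C^1$ target. A tilt linear in $\dot y$ would leave an error proportional to the speed.

### B. Example #2: Wheeled Mobile Robot

Write the robot as $\dot y=u_1e$, $\dot x_3=u_2$, where $e=(\cos x_3,\sin x_3)$, and let $e^\perp=(-\sin x_3,\cos x_3)$. The dynamic linearization used in [1] is singular at $u_1=0$, so it does not satisfy Assumption 1. A tilt can nevertheless be applied directly, in analogy with the look-ahead point of [16].

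For a smooth $\varepsilon(t)>0$, set $\sigma=g+\varepsilon e$ and
$$u=-\begin{bmatrix}He&\varepsilon e^\perp\end{bmatrix}^{-1}(\lambda\sigma+g_t+\dot\varepsilon e).$$
The matrix has determinant $\varepsilon\,e^THe>0$, and the closed loop satisfies $\dot\sigma=-\lambda\sigma$. Hence
$$m_f|y-y^*|\le|\sigma(0)|e^{-\lambda t}+\varepsilon(t).$$
Thus $y$ is bounded on bounded time intervals. So is $u$, being a continuous function of $(t,y,e)$, and solutions exist for all time.

In a longer chain, regulating $\sigma$ leaves internal dynamics that could escape in finite time. The tilt has to be chosen to prevent this.

## IV. Implicit Trajectory Planning with the Fewest Derivatives

**Theorem 2** (Derivative Thresholds). *Under Assumption 1:*

*(a) Problem 1 has a solution of type $(p,q)$ if and only if $\min\{p,q\}\ge1$.*

*(b) It has a bounded-gain solution of type $(p,q)$ if and only if $\min\{p,q\}\ge k$.*

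*In both cases the solution can be chosen smooth and static.*

Part (a) follows from Theorems 4–6 below, and part (b) from Theorems 7 and 8. Assumption 1 is in force throughout this section.

### A. Second Derivatives Suffice

Fix $\lambda>0$ and a smooth function $\varepsilon:[0,\infty)\to(0,1]$. We require that $\gamma:=-\dot\varepsilon/\varepsilon$ take values in $[0,\lambda]$ and that each derivative of $\gamma$ be bounded. Constants, $e^{-\lambda t}$, and $1/\log(t+t_0)$ with $t_0$ large are all allowed.

Starting from $w_k=0$, define for $j=k-1,\dots,1$
$$s_j=z_j+w_{j+1},\qquad w_j=\varepsilon^jS(s_j), \tag{7}$$
and let $\sigma=g+w_1$. For instance, when all relative degrees equal four,
$$\sigma=g+\varepsilon S\Big(\dot y+\varepsilon^2S\big(\ddot y+\varepsilon^3S(y^{(3)})\big)\Big).$$

Put $c=g_t+\lambda\sigma$, and let $b_0$ be the solution of
$$P_1b_0=z_1,\qquad(I-P_1)(Hb_0+c)=0. \tag{8a}$$
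It exists and is unique because principal submatrices of $H$ are positive definite. If every $r_i\ge2$, then simply $b_0=\dot y$. Set $a_1=-(Hb_0+c)$ and, for $j=1,\dots,k-1$,
$$b_j=\varepsilon^{-j}S'(s_j)^{-1}(a_j+j\gamma w_j),\qquad a_{j+1}=P_{j+1}b_j-z_{j+1}. \tag{8b}$$
The control law is
$$v=\sum_{j=0}^{k-1}(P_j-P_{j+1})b_j. \tag{8c}$$
It is a smooth function of $(t,z,g,H,g_t)$ for all $H\succ0$, and it does not use $m_f$.

The measurements $g$ and $g_t$ enter only through $c$. To allow for errors in them, we replace $c$ by $g_t+\lambda\sigma+d(t)$, where $d$ is measurable and locally bounded.

**Lemma 3** (Closed-Loop Identities). *Along solutions of (2), (8), for almost all $t$ and for $1\le j\le k-1$,*
$$\dot y=b_0,\qquad\dot s_j=b_j,\qquad\dot w_j=a_j,\qquad\dot\sigma=-\lambda\sigma-d. \tag{9}$$

*Proof:* See Appendix A.

**Theorem 4** (Output Convergence). *Under Assumption 2, every maximal solution of (2), (8) is defined on $[0,\infty)$ and satisfies*
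$$|y(t)-y^*(t)|\le\frac{\delta(t)}{m_f},\qquad f_0(y(t),t)-f_0(y^*(t),t)\le\frac{\delta(t)^2}{2m_f},$$
*where*
$$\delta(t)=e^{-\lambda t}\big(|g(y(0),0)|+\varepsilon(0)\big)+\varepsilon(t)+\lambda^{-1}\sup_{[0,t]}|d|. \tag{10}$$
*The same holds if $f_0$ is only $C^2$.*

*Proof:* See Appendix B.

With $d=0$ and $\varepsilon=e^{-\lambda t}$, convergence is exponential. With $d=0$ and $\varepsilon$ constant, the law is time invariant and its asymptotic error is at most $\varepsilon/m_f$. Measurement errors $d$ of any size are tolerated, and their contribution to (10) does not grow as $\varepsilon\to0$. We make no such claim for errors in $z$ or $H$.

The gains $\varepsilon^{-j}$ could conceivably make the input diverge. For regular objectives they do not. Let $z^*$ and $v^*$ be the state and input that produce the output $y^*$. Both are bounded when the objective is regular.

**Theorem 5** (State and Input Convergence). *Let Assumption 2 hold, let the objective be regular, and let $d=0$. If $\varepsilon$ is constant, then $z$ and $v$ are bounded. If $\varepsilon(t)\to0$, then each solution satisfies*
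$$|z(t)-z^*(t)|+|v(t)-v^*(t)|\le C\varepsilon(t)$$
*for some $C$ that may depend on the objective and the initial state.*

*Proof:* See Appendix C.

The input thus converges to the exact feedforward $v^*$, although $v^*$ depends on derivatives of $f_0$ of order $k+1$ that the controller never reads.

*Remark:* Suppose that all relative degrees are equal. On the set $\sigma=0$, equation (7) can be rewritten as
$$s_1=-S^{-1}(g/\varepsilon),\qquad s_{j+1}=-S^{-1}\big((z_j-s_j)/\varepsilon^{j+1}\big).$$
This is a singular recursion of the kind used in [8]. The law (8) evaluates it in the opposite direction and uses $H$ and $g_t$ to make the set $\sigma=0$ globally attractive. It never evaluates $S^{-1}$.

### B. Both Second Derivatives Are Necessary

**Theorem 6** (Necessity of Second Derivatives). *Fix a controller of type $(p,q)$ with $\min\{p,q\}=0$, and fix $z(0)$. There is an objective satisfying Assumption 2 with $m_f=1$ for which either the solution escapes in finite time or $\limsup_{t\to\infty}|y(t)-y^*(t)|=\infty$.*

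*Proof:* See Appendix D.

The objective constructed there need not be regular. The theorem also does not apply to funnel controllers, which are not defined for all measurements.

The hypothesis $k\ge2$ matters. For $\dot y=v$, the Hessian-free law $v=-(1+|g_t|^2)g/\varepsilon$ gives $\frac{d}{dt}|g|\le(1+|g_t|^2)(1-m_f|g|/\varepsilon)$ wherever $g\ne0$. Hence $g\to0$ when $\varepsilon\to0$.

### C. Controllers with Bounded Gain

**Theorem 7** (Necessity of Order $k+1$). *Fix a bounded-gain controller of type $(p,q)$ with $\min\{p,q\}<k$. There is a $2\pi$-periodic objective satisfying Assumption 2 for which no solution with $(z,\xi)$ bounded satisfies $y-y^*\to0$.*

*Proof:* See Appendix E.

In particular, extra time derivatives cannot make up for a missing spatial derivative, or conversely. The law of [1] attains type $(k,k)$ using $\sum_i(k-r_i)$ auxiliary integrators. We now remove them.

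Write $D=d/dt$. By the chain rule, along any smooth path and for $1\le j\le k$,
$$(D+\lambda)^jg=Hy^{(j)}+R_j\big(J,\dot y,\dots,y^{(j-1)}\big), \tag{11}$$
where $R_j$ is a polynomial involving only derivatives of $g$ of total order at most $j$. Define $Y_1,\dots,Y_k$ recursively by
$$P_jY_j=z_j,\qquad(I-P_j)\big(HY_j+R_j(J,Y_1,\dots,Y_{j-1})\big)=0,$$
and set
$$v=\sum_{j=1}^k(P_{j-1}-P_j)Y_j. \tag{12}$$
As in (8a), these equations have unique solutions that depend smoothly on $(z,J)$.

**Theorem 8** (Static Law for Non-Uniform Relative Degree). *The static, time-invariant law (12) solves Problem 1. Its closed loop satisfies $(D+\lambda)^{r_i}g_i=0$ for every component $g_i$ of the gradient, and*
$$|y(t)-y^*(t)|\le C(1+t)^{k-1}e^{-\lambda t}.$$

*Proof:* See Appendix F.

## V. Illustrative Examples

We revisit the two objectives simulated in [1], with exact measurements.

### A. Switching Tracking Goals

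Let $f_0=\mu(t)|y-y_1^d(t)|^2+(1-\mu(t))|y-y_2^d(t)|^2$, where $\mu$ passes from one to zero. Here $H=2I$. With $\varepsilon=e^{-\lambda t}$, Theorem 4 gives
$$|y(t)-y^*(t)|\le\big(|y(0)-y^*(0)|+1\big)e^{-\lambda t}$$
for every plant satisfying Assumption 1. The law uses only $\mu$, $\dot\mu$, and the positions and velocities of the targets. A sharper switch calls for a larger input but leaves this bound unchanged.

### B. Multi-robot Navigation

For two robots and constants $\alpha_0,d_0>0$, let
$$f_0=|y_1-y_1^d(t)|^2+|y_2-y_2^d(t)|^2+\alpha_0\tan^2\!\Big(\frac{\pi|y_1-y_2|^2}{2d_0}\Big)$$
on the convex set $\Omega=\{|y_1-y_2|^2<d_0\}$.

If $|g(y,t)|\le R$ and $t\le T$, strong convexity bounds $|y|$, and convexity gives $f_0(y,t)\le f_0(0,t)+R|y|$. Hence $y$ lies in a compact subset of $\Omega$. This is the only property of the domain used in Appendix B. Theorem 4 therefore holds for every initial state with $y(0)\in\Omega$, and the distance constraint is never violated. The robots may have different relative degrees.

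## VI. Conclusion

For globally feedback linearizable plants with $k\ge2$ and the controllers of Definition 1, Problem 1 requires derivatives of the objective of order exactly two. Under a bounded-gain requirement, it requires order exactly $k+1$. The second-order law regulates a boundedly tilted gradient, whose nested form prevents finite escape. We leave open the best accuracy attainable with a given gain, and the least order needed by static time-invariant laws when the objective does not depend on time.

## Appendix

### A. Proof of Lemma 3

By (3), (7) and (8), the vectors $s_j,w_j,a_j,b_j$ lie in the range of $P_j$. The projections $P_j-P_{j+1}$ are mutually orthogonal, so $(P_j-P_{j+1})v=(P_j-P_{j+1})b_j$. For $j=0$, this and (2) give $\dot y=b_0$.

We proceed downward from $\dot w_k=0=a_k$. If $\dot w_{j+1}=a_{j+1}$, then
$$\dot s_j=z_{j+1}+(P_j-P_{j+1})b_j+P_{j+1}b_j-z_{j+1}=b_j,$$
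and so $\dot w_j=-j\gamma w_j+\varepsilon^jS'(s_j)b_j=a_j$. Finally,
$$\dot\sigma=Hb_0+g_t+a_1=g_t-c=-\lambda\sigma-d.\qquad∎$$

### B. Proof of Theorem 4

Let $[0,T)$ be the interval of a maximal solution. Since $|w_1|\le\varepsilon$, equation (9) gives $|g|\le\delta$ on $[0,T)$. By (5), it remains to prove that $T=\infty$.

We first establish two facts that hold for both finite and infinite $T$.

- **(B1)** If $H$ and $c$ are bounded on $[0,T)$, then so are $s_1$, $b_0$ and $a_1$.
- **(B2)** If $1\le j\le k-2$ and $b_j$ is bounded on $[0,T)$, then so are $s_{j+1}$ and $a_{j+1}$.

By (3) and (9),
$$\tfrac12\tfrac{d}{dt}|s_j|^2=\varepsilon^{-j}(1+|s_j|^2)^{3/2}\langle s_j,a_j+j\gamma w_j\rangle .$$
Thus $s_j$ is bounded provided the inner product is negative whenever $|s_j|$ exceeds a fixed constant.

For (B1), equation (8a) gives $|z_1|\le|b_0|\le C(1+|z_1|)$, and hence $|a_1|\le C(1+|z_1|)$. Since $a_1=P_1a_1$ and $P_1b_0=z_1$,
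$$\langle z_1,a_1\rangle=\langle b_0,a_1\rangle=-b_0^THb_0-b_0^Tc\le-m_f|z_1|^2+C(1+|z_1|).$$
As $|s_1-z_1|\le1$ and $|\gamma w_1|\le\lambda$, an estimate of the same form holds for $\langle s_1,a_1+\gamma w_1\rangle$. This proves (B1).

For (B2), note that $a_{j+1}=-s_{j+1}+P_{j+1}b_j+w_{j+2}$. The inner product at level $j+1$ is therefore at most $-|s_{j+1}|^2+C|s_{j+1}|$, which proves (B2).

Suppose now that $T<\infty$. Then $g$ is bounded along the solution. Since $m_f|y|\le|g(y,t)|+|g(0,t)|$, so is $y$, and consequently so are $H$ and $c$. By (B1), $s_1$ and $a_1$ are bounded.

On $[0,T)$ the function $\varepsilon$ has a positive lower bound, so boundedness of $s_j$ and $a_j$ implies that of $b_j$. Repeated use of (B2) bounds every $s_j$, and hence $z$. This contradicts maximality. The argument used only that $g$ is $C^1$. ∎

### C. Proof of Theorem 5

By Theorem 4 and regularity, $y$, $H$ and $c$ are bounded on $[0,\infty)$. By (B1), so are $s_1$ and $\dot y$. If $\varepsilon$ is constant, the last step of Appendix B applies on $[0,\infty)$ and bounds $z$ and $v$. Assume from now on that $\varepsilon\to0$.

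Set $\nu_j=j(j-1)/2$, so that $\nu_{j+1}=\nu_j+j$, and let $N=\nu_{k+1}$.

*Step 1: An approximate slow solution.* Let $\mathcal E_l$ be the class of smooth functions of $t$ whose derivatives of every order, including zero, are $O(\varepsilon^l)$. The conditions on $\gamma$ imply that $\varepsilon$ and $\sigma(t)=e^{-\lambda t}\sigma(0)$ belong to $\mathcal E_1$.

Let $F$ be a regular map, and let $x,x'\in\mathcal E_0$ with $x-x'\in\mathcal E_l$. The chain rule and the integral mean value formula give
$$F(x,t)\in\mathcal E_0,\qquad F(x,t)-F(x',t)\in\mathcal E_l. \tag{13}$$

By strong convexity, $g(\cdot,t)$ has a smooth inverse $\Gamma(\cdot,t)$. It is regular, by the bound $m_f|\Gamma(\eta,t)|\le|\eta|+|g(0,t)|$ and implicit differentiation. Also $w_1=\varepsilon W(z,t)$ with $W$ regular. Write $Z[y]$ for the state associated with a smooth path $y$, and define
$$y^{[0]}=\Gamma(0,t)=y^*,\qquad y^{[l+1]}=\Gamma\big(\sigma(t)-\varepsilon W(Z[y^{[l]}],t),\,t\big).$$
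Induction with (13) gives $y^{[l]}\in\mathcal E_0$ and $y^{[l+1]}-y^{[l]}\in\mathcal E_{l+1}$.

Put $\bar y=y^{[N]}$, and use bars for quantities computed along $\bar y$ from (2) and (7). Then
$$\bar y-y^*\in\mathcal E_1,\qquad\bar s_j\in\mathcal E_0,\qquad\varrho:=g(\bar y,t)+\bar w_1-\sigma\in\mathcal E_N .$$
Tildes denote differences, such as $\tilde y=y-\bar y$. It suffices to prove that $\tilde z$ and $\tilde v$ are $O(\varepsilon)$.

*Step 2: Error equations.* We have $g(y,t)-g(\bar y,t)=-\tilde w_1-\varrho$, so
$$|\tilde y|\le C(|\tilde w_1|+\varepsilon^N). \tag{14}$$
Differentiating the same identity and using regularity and (14) gives
$$\dot{\tilde y}=-H^{-1}\dot{\tilde w}_1+O(|\tilde w_1|+\varepsilon^N). \tag{15}$$
Since $P_1\dot{\tilde y}=\tilde s_1-\tilde w_2$, it follows that
$$P_1H^{-1}\dot{\tilde w}_1=-\tilde s_1+\tilde w_2+O(|\tilde w_1|+\varepsilon^N). \tag{16}$$
For $2\le j\le k-1$, differentiating $s_{j-1}=z_{j-1}+w_j$ along both paths and applying $P_j$ yields
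$$\dot{\tilde w}_j=P_j\dot{\tilde s}_{j-1}-\tilde s_j+\tilde w_{j+1}. \tag{17}$$

Along the solution, $m_fI\preceq H\preceq LI$ for some $L$, and $\dot H$ is bounded because $y$ and $\dot y$ are. Define
$$\pi_1=\frac{m_f}{\sqrt L}\big(\tilde w_1^TH^{-1}\tilde w_1\big)^{1/2},\qquad\pi_j=\varepsilon^{\nu_j}|\tilde w_j|\quad(2\le j\le k),$$
and $Q_j=\varepsilon^N+\pi_1+\dots+\pi_j$. Then $\pi_1$ is comparable to $|\tilde w_1|$, and $\varepsilon^{\nu_j}|\tilde w_{j+1}|=\varepsilon^{-j}\pi_{j+1}$.

*Step 3: Differential inequalities.* Suppose that $s_1,\dots,s_l$ are bounded for some $l\le k-1$. We know this for $l=1$. For $j\le l$, Lemma 1 and differentiation of $\varepsilon^{-j}\tilde w_j=S(s_j)-S(\bar s_j)$ give
$$|\tilde s_j|\le C\varepsilon^{-j}|\tilde w_j|,\qquad|\dot{\tilde s}_j|\le C\varepsilon^{-j}\big(|\dot{\tilde w}_j|+|\tilde w_j|\big). \tag{18}$$

Because $\dot{\tilde w}_1$ lies in the range of $P_1$, we have $|\dot{\tilde w}_1|\le L|P_1H^{-1}\dot{\tilde w}_1|$. Starting from (16), induction on $j$ with (17) and (18) now shows that
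$$\varepsilon^{\nu_j}|\dot{\tilde w}_j|+\varepsilon^{\nu_{j+1}}|\dot{\tilde s}_j|\le C\varepsilon^{-j}Q_{j+1},\qquad j\le l. \tag{19}$$

Lemma 1 also gives $\langle\tilde w_j,\tilde s_j\rangle\ge\varepsilon^{-j}|\tilde w_j|^2$. Take the inner product of (16) with $\tilde w_1$ and use the bound on $\dot H$. Wherever $\pi_1>0$, we obtain
$$\varepsilon\dot\pi_1\le m_f(\pi_2-\pi_1)+C\varepsilon Q_1. \tag{20}$$
Take the inner product of (17) with $\tilde w_j$, and use $\dot\varepsilon\le0$ and (19) at level $j-1$. Wherever $\pi_j>0$, we obtain
$$\varepsilon^j\dot\pi_j\le\pi_{j+1}-\pi_j+C\varepsilon Q_j,\qquad2\le j\le l. \tag{21}$$

*Step 4: Closing the estimates.* Let $\omega=\varepsilon^{\nu_{l+2}}$. Then $\varepsilon^N\le\omega$. Moreover $\pi_{l+1}\le2\omega$, because $|\tilde w_{l+1}|\le2\varepsilon^{l+1}$. Consider the locally Lipschitz function
$$V=\max_{1\le j\le l}2^j\pi_j/\omega .$$

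Suppose that $V>2^{l+2}$, and let $j$ be any index attaining the maximum. Then $\pi_j\ge4\omega$, $\pi_{j+1}\le\pi_j/2$, and $Q_j\le2^j\pi_j$. Since $\varepsilon\to0$, (20) and (21) give $\dot\pi_j<-N\lambda\pi_j$ for all such $t$ beyond a fixed time. As $\dot\omega\ge-N\lambda\omega$, the function $V$ is decreasing at those times. Hence $V$ is bounded, and $Q_{l+1}=O(\omega)$.

For $j\le l$ we have $\nu_{l+2}-\nu_{j+1}-j\ge1$. Thus (18) and (19) give
$$\tilde s_j=O(\varepsilon),\qquad\dot{\tilde s}_j=O(\varepsilon),\qquad j\le l. \tag{22}$$
In particular $b_l=\dot s_l$ is bounded. If $l<k-1$, then (B2) bounds $s_{l+1}$, and we repeat Steps 3 and 4 with $l+1$ in place of $l$.

We thus reach $l=k-1$, where $\omega=\varepsilon^N$ and $N\ge3$. Equations (14), (15) and (19) show that $\tilde y$ and $\dot{\tilde y}$ are $O(\varepsilon)$. Finally, $(P_0-P_1)\tilde v=(P_0-P_1)\dot{\tilde y}$ and, for $1\le j\le k-1$,
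$$\tilde z_j=\tilde s_j-\tilde w_{j+1},\qquad(P_j-P_{j+1})\tilde v=(P_j-P_{j+1})\dot{\tilde s}_j .$$
By (22), $\tilde z$ and $\tilde v$ are $O(\varepsilon)$. ∎

### D. Proof of Theorem 6

Suppose, to the contrary, that every objective with $H\succeq I$ yields a solution on $[0,\infty)$ with bounded error. We use gradients
$$g=(G(y_1,t),y_2,\dots,y_m),\qquad\partial_{y_1}G\ge1 .$$
Say that $G$ is *settled at $T$* if $G=y_1-t+\text{const}$ for $t\ge T$.

*Claim.* If $G$ is settled at $T$ and $E>0$, there is another such function $\hat G$ that equals $G$ for $t\le T+1$, is settled at some $\hat T>T+1$, and produces an error of at least $E$ at time $\hat T$.

Starting from $G=y_1-t$, apply the claim with $E=1,2,\dots$. Only finitely many changes affect each bounded time interval, so the limit is smooth and satisfies $\partial_{y_1}G\ge1$. By uniqueness of solutions, its error is unbounded, which is a contradiction.

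To prove the claim, let $X=(z,\xi)$ be the solution for $G$. Since $y_1-t$ is bounded, there is $\tau>T+1$ with $\dot y_1(\tau)\ge\frac12$. Put $\ell=y_1(\tau)$, and choose $0<\eta<\tau-T-1$ such that $y_1\le\ell$ on $[\tau-\eta,\tau]$. Let $M=E+|G(\ell,\tau)|+2$.

Call a measurement *shifted* if it differs from $J^{p,q}g(y,t)$ only by a number in $[0,M]$ added to the first component of the gradient. For $t\in[\tau,\tau+1]$ and $|X-X(\tau)|\le\frac14$, the shifted measurements form a compact subset of $\mathcal J$, and the closed-loop vector field is bounded. Hence there is $\Delta\in(0,\frac12]$ with the following property: any solution starting from $X(\tau)$ and receiving shifted measurements exists and stays within $\frac14$ of $X(\tau)$ until $\hat T=\tau+2\Delta$.

We take $\hat G=G+M\psi$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

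*Case $q=0$.* Set $\psi=\chi((t-\tau)/\Delta)$. No time derivative is read, so the measurements after $\tau$ are shifted.

*Case $p=0$.* We place a steep step just ahead of the output, and change the objective behind the step once it has been crossed. First consider $G+M\psi_0$, where
$$\psi_0=\chi\Big(\frac{t-\tau+\eta}{\eta}\Big)\,\chi\Big(\frac{4(y_1-\ell)}{\Delta}\Big).$$
Up to time $\tau$, the function $\psi_0$ and its partial time derivatives vanish along the original solution. No spatial derivative is read, so that solution is unchanged up to $\tau$.

After $\tau$, the function $\psi_0$ does not depend on $t$, so the measurements are shifted. Since $k\ge2$, the velocity $\dot y_1$ is a component of $X$, and therefore $\dot y_1\ge\frac14$ on $[\tau,\hat T]$. It follows that $\psi_0=1$ along this solution on $[\tau+\Delta,\hat T]$. Now set
$$\psi=\psi_0+(1-\psi_0)\,\chi\Big(\frac{t-\tau-\Delta}{\Delta}\Big).$$
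The added term and its partial time derivatives vanish along the solution up to $\hat T$, so it does not alter the solution on $[0,\hat T]$.

In both cases $\psi$ is smooth and nondecreasing in $y_1$. It vanishes for $t\le T+1$ and equals $1$ for $t\ge\hat T$. Thus $\hat G$ is settled at $\hat T$, and its error satisfies
$$y_1(\hat T)-y_1^*(\hat T)=G(y_1(\hat T),\hat T)+M\ge M-|G(\ell,\tau)|-\tfrac54\ge E.\qquad∎$$

### E. Proof of Theorem 7

Let $n'=n+n_c$, and let $\Theta=\{\theta\in\mathbb R^{n'+1}:\sum_ll|\theta_l|\le\frac12\}$. For $\theta\in\Theta$, define
$$\rho_\theta(s)=s+\sum_{l=1}^{n'+1}\theta_l\sin(ls),$$
so that $\frac12\le\rho_\theta'\le\frac32$. Take $g_\theta=(G_\theta(y_1,t),y_2,\dots,y_m)$, where
$$G_\theta=\begin{cases}y_1-\rho_\theta(\sin t)&\text{if }q<k,\\ \rho_\theta^{-1}(y_1)-\sin t&\text{if }q\ge k\text{ and }p<k.\end{cases}$$
These objectives are periodic and satisfy Assumption 2. In both cases the minimizer is $y_\theta^*=(r_\theta(t),0,\dots,0)$, with $r_\theta(t)=\rho_\theta(\sin t)$. On $[0,1]$ we have $\dot r_\theta\ge\frac12\cos1>0$.

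*Step 1: On the target, the measurements are determined by the state.* In the first case, the entries of $J^{p,q}g_\theta(y^*_\theta(t),t)$ that depend on $\theta$ are $-r_\theta^{(b)}$, with $1\le b\le q\le k-1$. In the second case they are
$$(\rho_\theta^{-1})^{(a)}(r_\theta(t))=\Big(\frac1{\dot r_\theta}\frac d{dt}\Big)^a\sin t,\qquad1\le a\le p\le k-1 .$$
In both cases they are fixed smooth functions of $t,\dot r_\theta,\dots,r_\theta^{(k-1)}$ on the region $\dot r_\theta>0$. Hence, for $t\in[0,1]+2\pi\mathbb Z$,
$$\big|J^{p,q}g_\theta(y_\theta^*,t)-J^{p,q}g_{\theta'}(y_{\theta'}^*,t)\big|\le C|z_\theta^*(t)-z_{\theta'}^*(t)|. \tag{23}$$

*Step 2: Tracking forces the state to encode $\theta$.* Let $\Theta_R$ be the set of parameters that admit a solution $X_\theta=(z_\theta,\xi_\theta)$ with $\sup_t|X_\theta|\le R$ and $y_\theta-y^*_\theta\to0$. Fix one such solution for each $\theta\in\Theta_R$.

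The associated measurements $J_\theta(t)$ lie in one compact subset of $\mathcal J$. By bounded gain, the inputs are bounded, and the closed-loop vector field has a Lipschitz constant in $(X,J)$ that is independent of $t$ and $\theta$.

The Landau–Kolmogorov inequality on a half-line states that
$$\|\varphi^{(j)}\|_\infty\le C_r\|\varphi\|_\infty^{1-j/r}\|\varphi^{(r)}\|_\infty^{j/r},\qquad 0<j<r .$$
Apply it to each output error on $[T,\infty)$, with $r=r_i$, and let $T\to\infty$. This gives $z_\theta-z_\theta^*\to0$.

Fix $\theta,\theta'\in\Theta_R$ and let $I_i=[2\pi i,2\pi i+1]$. By (23), uniformly on $I_i$ as $i\to\infty$,
$$|J_\theta-J_{\theta'}|\le C|X_\theta-X_{\theta'}|+o(1).$$
Grönwall's inequality then yields
$$\sup_{I_i}|X_\theta-X_{\theta'}|\le C|X_\theta(2\pi i)-X_{\theta'}(2\pi i)|+o(1).$$

The left side is at least $\sup_{[0,1]}|r_\theta-r_{\theta'}|-o(1)$. This supremum is a norm of $\theta-\theta'$, because the functions $\sin(ls)$ are linearly independent on $[0,\sin1]$. Therefore
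$$|\theta-\theta'|\le C_R\liminf_{i\to\infty}|X_\theta(2\pi i)-X_{\theta'}(2\pi i)|, \tag{24}$$
with $C_R$ independent of $\theta$ and $\theta'$.

*Step 3: Counting dimensions.* Take a finite $\eta$-separated subset of $\Theta_R$. By (24), for large $i$ the corresponding states $X_\theta(2\pi i)$ are $\eta/(2C_R)$-separated in a ball of radius $R$ in $\mathbb R^{n'}$. The subset thus has at most $(1+4RC_R/\eta)^{n'}$ points.

A maximal such subset gives a cover of $\Theta_R$ by $\eta$-balls in $\mathbb R^{n'+1}$ of total volume $O(\eta)$. Hence $\Theta_R$ has measure zero, and so does $\bigcup_{R\in\mathbb N}\Theta_R$. Since $\Theta$ has positive measure, some $\theta\in\Theta$ lies outside this union. ∎

### F. Proof of Theorem 8

The closed loop is smooth, so its solutions are smooth. We prove by induction on $j=1,\dots,k$ that
$$y^{(j)}=Y_j,\qquad(I-P_j)(D+\lambda)^jg=0. \tag{25}$$
The second identity holds trivially for $j=0$.

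Let $E_j=y^{(j)}-Y_j$. By (2) and (12),
$$P_{j-1}y^{(j)}=z_j+(P_{j-1}-P_j)v=P_{j-1}Y_j,$$
so $P_{j-1}E_j=0$. By (11), the definition of $Y_j$ and the induction hypothesis,
$$(I-P_j)(D+\lambda)^jg=(I-P_j)HE_j. \tag{26}$$
Multiply (26) by $I-P_{j-1}$. The left side becomes $(D+\lambda)(I-P_{j-1})(D+\lambda)^{j-1}g$, which vanishes. Thus $(I-P_{j-1})HE_j=0$. Together with $P_{j-1}E_j=0$, this gives $E_j^THE_j=0$, so $E_j=0$. Equation (26) then completes the proof of (25).

Taking $j=r_i$ gives $(D+\lambda)^{r_i}g_i=0$. Each $g_i$ is therefore $e^{-\lambda t}$ times a polynomial of degree less than $k$, and (5) gives the error bound.

In particular, all total derivatives of $g$ are bounded. On any bounded time interval, $y$ and hence $J$ are bounded. Solving (11) for $y^{(j)}$ then bounds $\dot y,\dots,y^{(k)}$ in turn, so there is no finite escape. For a regular objective the same argument applies on $[0,\infty)$ and bounds $z$ and $v$. ∎
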